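# Free Energy and Sparsity of Variational Bayesian LDA: A Short Proof through Expected Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakajima, Sato, Sugiyama, Watanabe and Kobayashi (2014) gave the leading term of the *variational Bayesian* (VB) free energy of *latent Dirichlet allocation* (LDA) in four asymptotic limits. They also derived sparsity thresholds for VB, MAP and two intermediate methods. We give a short proof of these results. As a function of expected counts, the free energy is a conditional mutual information plus a logarithmic penalty, up to a constant and a uniform error. This one formula covers all four methods and all four limits, and the table of thresholds reduces to a single minimum. Read literally, several of the original statements are false. We prove the printed formulas with repaired definitions and hypotheses, and give counterexamples to the unrepaired statements.

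## 1 Introduction

LDA [3] describes each document as a mixture of shared topics, and is commonly fitted by VB learning. In mixture models, VB removes redundant components when the Dirichlet hyperparameter is below a threshold [4]. Nakajima et al. [1] studied the same question for LDA. Their Theorem 1 gives the asymptotic free energy, and their Theorem 2 tabulates the resulting thresholds.

Their proof eliminates the topic assignments. It then needs stationarity conditions, posterior variances, and two-sided bounds on expressions in the gamma and digamma functions. The analysis is carried out for each of four methods, and the thresholds are obtained in twelve cases.

In this paper, we eliminate the parameters instead. One application of Stirling's formula then gives the free energy of every method, and none of those steps is needed. What remains is to show that one nonnegative misfit term is negligible at the minimizer, a point that [1] asserts without proof.

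The statements of [1] cannot be proved exactly as printed. We make five repairs, each justified by an example in Section 4.

1. When the vocabulary grows, the printed leading terms hold for unnormalized priors. With normalized priors they cancel.
2. The printed tolerance $O_p(N^{-1})$ for fitted probabilities is below the sampling noise. We count errors at a fixed tolerance, and prove the sharp rate $N^{-1/2}$ in fixed dimension.
3. The integer counts of active entries presuppose that expected counts are either bounded or of order $N$. We use logarithmic counts, which agree with the integer ones in that case. The presupposition remains a hypothesis in only one subcase.
4. When the corpus grows over a fixed vocabulary, some assumption on the added documents is needed. We take them to be i.i.d.
5. "Sparse" and "dense" have the meaning used in the proof in [1], which concerns splitting a true topic. We treat global minimizers separately.

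We know of no earlier proof by a route other than that of [1]; see also the monograph [2]. Our comparisons refer to the text of [1]. Several of our ingredients are known. Expanding a VB free energy in expected counts and comparing with trial solutions goes back to Watanabe and Watanabe [4]; see [7] for sharper bounds and [9] for nonnegative matrix factorization. Eliminating the parameters is standard [5]. Finesso and Spreij [6] lift matrix factorization to three-way arrays, as we do. Logarithmic counts are used for mixtures by Pham, Le and Ho [8]. For LDA, [10] bounds the risk of VB and [11] bounds its distance from the posterior, which are different questions from the one treated here.

## 2 Formulation

This section fixes the model and the four learning methods.

### 2.1 Latent Dirichlet Allocation

There are $M$ documents, $L$ vocabulary words and $H=\min(L,M)$ topics. Document $m$ has $N_m$ tokens, of which $n_{lm}$ equal word $l$. Put $V_{lm}=n_{lm}/N_m$.

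The rows $\theta_m$ of $\Theta\in[0,1]^{M\times H}$ and the columns $\beta_h$ of $B\in[0,1]^{L\times H}$ are probability vectors. A token of document $m$ has topic $z=h$ and word $w=l$ with probability $\Theta_{mh}B_{lh}$. Its word distribution is thus the column $u_m$ of $U=B\Theta^\top$. For fixed $\alpha,\eta>0$, the Dirichlet prior is proportional to

$$\pi(\Theta,B)=\prod_{m,h}\Theta_{mh}^{\alpha-1}\prod_{l,h}B_{lh}^{\eta-1}.$$

The data are drawn from $U^*=B^*\Theta^{*\top}$, which has $H^*$ topics and rank $H^*$. We call $(B,\Theta)$ *exact* if $B\Theta^\top=U^*$. With $0\log0=0$, define

$$S=-\sum_{l,m} n_{lm}\log U^*_{lm},\qquad S_0=-\sum_{l,m} n_{lm}\log V_{lm},\qquad D(U)=\sum_{l,m} n_{lm}\log\frac{V_{lm}}{U_{lm}}.$$

### 2.2 Variational Bayesian Learning

The VB free energy is

$$F=\min_{q(\Theta,B)\,q(z)}\left\langle\log\frac{q(\Theta,B)\,q(z)}{p(w,z\mid\Theta,B)\,\pi(\Theta,B)}\right\rangle_q. \tag{1}$$

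Normalizing $\pi$ shifts $F$ by a constant, computed in Example 1, and leaves the minimizer unchanged.

### 2.3 Partially Bayesian Learning and MAP Estimation

To point-estimate a factor, we restrict its distribution in (1) to a point mass and drop its entropy. PBA does this for $B$, PBB for $\Theta$, and MAP for both.

If a point-estimated factor has hyperparameter below one, the objective is unbounded below. As in [1], we exclude this case from the free energy formulas. For $\gamma\in\{\alpha,\eta\}$ and $K\ge1$, put

$$\gamma_K=\begin{cases}K\gamma-\frac12&\text{if the corresponding factor is integrated out,}\\ K(\gamma-1)&\text{if it is point-estimated.}\end{cases}$$

The methods will differ only through $\alpha_1,\alpha_H,\eta_1,\eta_L$. We write $\widehat B,\widehat\Theta$ for the posterior means or point estimates, and $\widehat U=\widehat B\widehat\Theta^\top$.

## 3 Theoretical Analysis

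We first decompose the free energy, then take limits, and finally derive the thresholds. Let $N=\min_mN_m\to\infty$. We assume $\max_mN_m=O(N)$, as [1] does implicitly. The four limits are:

- **(i)** $L$, $M$ and $U^*$ are fixed.
- **(ii)** $L$ is fixed and $M\asymp N$.
- **(iii)** $M$ is fixed and $L\asymp N$.
- **(iv)** $L\asymp M\asymp N$.

### 3.1 Explicit Form of Free Energy

An *allocation* is an array $x_{lmh}\ge0$ with $\sum_hx_{lmh}=n_{lm}$. Its *margins* are

$$a_{mh}=\sum_lx_{lmh},\qquad b_{lh}=\sum_mx_{lmh},\qquad c_h=\sum_{l,m}x_{lmh}.$$

Define

$$I(x)=\sum_{l,m,h}x_{lmh}\log\frac{x_{lmh}\,c_h}{a_{mh}\,b_{lh}},$$

$$P(x)=\eta_L\sum_h\log\Big(1+\frac{c_h}{L}\Big)-\alpha_1\sum_{m,h}\log(1+a_{mh})-\eta_1\sum_{l,h}\log(1+b_{lh}).$$

Here $I(x)\ge0$ is the number of tokens times the mutual information of word and document given the topic. The following decomposition is the basis of the paper (see Appendix A).

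**Lemma 1** *For each method, $F=\min_xF(x)$, where, uniformly in the data and in the allocation $x$,*

$$F(x)=S_0+M\alpha_H\log N+H\eta_L\log L+I(x)+P(x)+O(LM). \tag{2}$$

### 3.2 Asymptotic Analysis of the Solution

Let $\widehat x$ be a minimizer, with margins $\widehat a,\widehat b,\widehat c$, and put $\widehat I=I(\widehat x)$. Set

$$\bar\Theta_{mh}=\widehat a_{mh}/N_m,\qquad \bar B_{lh}=\widehat b_{lh}/\widehat c_h,\qquad \bar U=\bar B\bar\Theta^\top,$$

with $\bar\beta_h$ uniform if $\widehat c_h=0$. Write $P(B,\Theta)$ for $P$ evaluated at the margins of the array $N_mB_{lh}\Theta_{mh}$. Then $P(\bar B,\bar\Theta)=P(\widehat x)$.

The next two lemmas bound the fit and compare the solution with any other factorization (see Appendices B and C).

**Lemma 2** *We have $S-S_0=D(U^*)=O_p(LM)$. Both $\widehat I$ and $P(\widehat x)$ are $O(M\log N)$ in limits (i) and (ii), and $O(LM)$ in limits (iii) and (iv). For $U=\bar U$ and for $U=\widehat U$,*

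$$N\sum_m\|u_m-u_m^*\|_1^2=O\big(\widehat I+D(U^*)+LM\big). \tag{3}$$

**Lemma 3** *In limits (i) and (ii), uniformly in the data and in $(B,\Theta)$,*

$$\widehat I+P(\widehat x)\le 2D(B\Theta^\top)+P(B,\Theta)+O(M).$$

Fix any positive tolerance, and let $\widehat J$ be the number of entries of $|\widehat U-U^*|$ that exceed it. With $\kappa(s)=\log(1+s)/\log N$, we count the active topics, and the documents and words of topic $h$, by

$$\widehat H=\sum_h\kappa(\widehat c_h),\qquad \widehat M^{(h)}=\sum_m\kappa(\widehat a_{mh}),\qquad \widehat L^{(h)}=\sum_l\kappa(\widehat b_{lh}).$$

Call the solution *two-scale* if, for each $\epsilon>0$, there is $\delta>0$ with the following property. For large $N$, with probability at least $1-\epsilon$, fewer than $\epsilon M$ of the margins $\widehat a_{mh},\widehat b_{lh}$ lie in $(1/\delta,\delta N)$.

The last step of Appendix B of [1], which replaces logarithms by indicators, presupposes this property. When it holds, our counts agree with the integer counts of [1] up to $O_p(1/\log N)$ in limit (i) and $o_p(M)$ in limit (ii). Both differences fit within the error terms below.

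We can now state the main theorem (see Appendix D).

**Theorem 1** *The following hold for VB, PBA, PBB and MAP.*

*In limit (i), $\widehat J=0$ eventually with probability 1, $\widehat U=U^*+O_p(N^{-1/2})$, and*

$$F=S+\Big\{M\alpha_H+\widehat H\eta_L-\sum_h\big(\widehat M^{(h)}\alpha_1+\widehat L^{(h)}\eta_1\big)\Big\}\log N+O_p(1). \tag{4}$$

*In limit (ii), let the columns $u_m^*$ be i.i.d. with a fixed law $\mu$. If $\alpha_1>0$, assume that the solution is two-scale. This assumption is automatic when*

$$\mathbb E\log(1/U^*_{l1})<\infty\quad\text{for every }l. \tag{5}$$

*Then $\widehat J=o_p(\log N)$, and*

$$F=S+\Big\{M\alpha_H-\alpha_1\sum_h\widehat M^{(h)}\Big\}\log N+o_p(N\log N). \tag{6}$$

*In limit (iii), $\widehat J=O_p(1)$ and $F=S+H\eta_L\log N+O_p(N)$.*

*In limit (iv), $\widehat J=O_p(N)$ and $F=S+(M\alpha_H+H\eta_L)\log N+O_p(N^2)$.*

For VB these are the four formulas of Theorem 1 of [1]. In the last two, the halves in $\alpha_H$ and $\eta_L$ are absorbed by the errors, leaving $HL\eta$ and $H(M\alpha+L\eta)$, and our error bounds are smaller than the printed ones. For the other methods we obtain the formulas of Theorems 3–5 of [1].

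Condition (5) holds if $B^*$ is fixed and positive. It also holds if $B^*$ is fixed with no zero row and the rows of $\Theta^*$ are Dirichlet, as in the simulations of [1].

### 3.3 Sparsity of VB, PBA, PBB, and MAP

Let true topic $h$ occur in $M^{*(h)}$ documents and contain $L^{*(h)}$ words. A *split* replaces it by two topics that occur in the same documents and share $j$ words, leaving $U^*$ unchanged. As in [1], we admit all $0\le j\le L^{*(h)}$. The three counts $\widehat H,\sum_h\widehat M^{(h)},\sum_h\widehat L^{(h)}$ then increase by $1,M^{*(h)},j$.

We use the criterion of Appendices D and E of [1]. The phase is *sparse* if every split increases the coefficient of $\log N$, and *dense* if some split decreases it. Following [1], the degenerate case of a point-estimated $\Theta$ with $\alpha<1$ is also called sparse. A single formula then gives all the thresholds (see Appendix E).

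**Theorem 2** *Let*

$$t=\min_h\frac{\eta_L-\max(\eta_1,0)\,L^{*(h)}}{M^{*(h)}}\ \text{ in limit (i)},\qquad t=0\ \text{ in limit (ii)}.$$

*The phase is sparse for $\alpha$ below, and dense for $\alpha$ above, the threshold*

$$\tfrac12+t\quad\text{(VB, PBA)},\qquad 1+\max(t,0)\quad\text{(PBB, MAP)}.$$

*In particular, Table 1 holds.*

**Table 1:** The thresholds of [1]. A pair gives a lower and an upper bound. Here $M_-=\min_hM^{*(h)}$ and $M_+=\max_hM^{*(h)}$. PBA and MAP require $\eta\ge1$.

| | (i), $\eta\le\frac1{2L}$ | (i), $\frac1{2L}<\eta\le\frac12$ | (i), $\eta>\frac12$ | (ii) |
|---|---|---|---|---|
| VB | $\frac12-\frac{1/2-L\eta}{M_-}$ | $\frac12+\frac{L\eta-1/2}{M_+}$ | $\big(\frac12+\frac{L-1}{2M_+},\ \frac12+\frac{L\eta-1/2}{M_-}\big)$ | $\frac12$ |
| PBA | — | — | $\big(\frac12,\ \frac12+\frac{L(\eta-1)}{M_-}\big)$ | $\frac12$ |
| PBB | $1$ | $1+\frac{L\eta-1/2}{M_+}$ | $\big(1+\frac{L-1}{2M_+},\ 1+\frac{L\eta-1/2}{M_-}\big)$ | $1$ |
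| MAP | — | — | $\big(1,\ 1+\frac{L(\eta-1)}{M_-}\big)$ | $1$ |

The same thresholds govern the global minimizer in the following cases (see Appendix F).

**Corollary 1** *In limit (i), suppose that $B^*$ and $\Theta^*$ are positive and that $\alpha_1,\eta_1\ge0$. Then, in probability, $\widehat H\to H^*$ if $\alpha_1<t$, and $\widehat H\to H$ if $\alpha_1>t$.*

*In limit (ii) with i.i.d. columns, consider the mean number of topics per document, $M^{-1}\sum_h\widehat M^{(h)}$. It is at most $H^*+o_p(1)$ if $\alpha_1<0$. It tends to $H$ in probability if $\alpha_1>0$ and (5) holds.*

### 3.4 Discussion

By (2), using a topic in one more document changes the penalty by about $-\alpha_1\log N$. Integrating out $\Theta$ gives $\alpha_1=\alpha-\frac12$, whereas maximizing over it gives $\alpha_1=\alpha-1$. The gap of $\frac12$ found in [1] thus comes from the square-root factor in Stirling's formula.

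Two questions outside these results remain open here. We do not know whether (6), with logarithmic counts, holds for every $\mu$ when $\alpha_1>0$. Nor do we determine the globally optimal number of topics for every $U^*$.

## 4 Analytical Illustration

The following examples, all for VB, show that the printed statements fail without the five repairs. The proofs do not depend on them.

**Example 1 (normalization).** By (7) below with $v=0$, normalizing $\pi$ subtracts $M\alpha_H\log H+H\eta_L\log L+O(LM)$ from $F$. This is harmless in limits (i) and (ii). In limits (iii) and (iv) it cancels the leading term, so the normalized free energy is $S+O_p(LM)$. The normalizer appears in Eq. (15) of [1] but is lost in its Eq. (20).

**Example 2 (tolerance).** We have $\sum_mN_m\bar U_{lm}=\sum_mn_{lm}$. In limit (i), (9) below therefore gives

$$\sum_mN_m(\widehat U_{lm}-U^*_{lm})=\sum_m(n_{lm}-\mathbb En_{lm})+O(1).$$

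If $0<U^*_{lm}<1$ for some $m$, the right side fluctuates on the scale $\sqrt N$. Hence the rate $N^{-1/2}$ cannot be improved.

**Example 3 (integer counts).** Take $L=M=4$, $\eta=\frac12$ and $\alpha=0.6$, with columns

$$u_1^*=\tfrac12(1,1,0,0),\quad u_2^*=\tfrac12(0,0,1,1),\quad u_3^*=\tfrac12(0,1,1,0),\quad u_4^*=\tfrac12(u_1^*+u_2^*).$$

Apart from $M\alpha_H$, the coefficient in (4) is $1.5\widehat H-0.1\sum_h\widehat M^{(h)}$. Limit points of the solution are exact, so the counts of order-one entries are the support sizes of an exact factorization.

Such a factorization uses at least three topics, by rank. With four, the coefficient is at least $4.4$. With three, the topics lie in the square $\{p\ge0:p_1+p_3=p_2+p_4=\frac12\}$. The columns $u_1^*,u_2^*,u_3^*$ are vertices of this square, so they must be the topics, and the coefficient is $4$.

Now give the third topic weight $N^{-1/2}$ in document 4. Then $D=O_p(1)$ and $P=3.95\log N+O(1)$. By Lemmas 1 and 3, (4) is false with integer counts.

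The same happens in limit (ii). Add a fifth word. Let $\mu$ put mass $0.9$ on the document that uses only this word, and $0.025$ on each column above. At most two topics of an exact factorization can serve the new type of document, so its $\Theta$ has at most $(1.925+o_p(1))M$ nonzero entries. By Lemma 5 below, this also bounds the number of entries of $\bar\Theta$ above any fixed $\delta>0$. The perturbed factorization has logarithmic count $(1.9375+o_p(1))M$ and $D=O_p(M)$. So (6) is false with integer counts.

**Example 4 (rare documents).** Take $L=2$, $M=N_m=N$, $\alpha=\frac14$ and tolerance $0.1$. Identify a distribution with its first coordinate. Let $K=\lfloor(\log N)/16\rfloor$ documents equal $\frac34$, and divide the rest evenly between $\frac14$ and $\frac12$.

Apply Lemma 3 with topics $\frac14$ and $\frac12$, assigning each document to the nearer one. Then $D\le D(U^*)+KN\log2$, which gives $\sum_h\widehat M^{(h)}\le(1.35+o_p(1))M$.

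By (3), all but $O_p(\log N)$ documents are fitted within the tolerance. If a rare document were among them, one topic would be at least $0.65$ and the other at most $0.35$. Almost every document of type $\frac12$ would then give weight at least $0.05$ to both topics, forcing $\sum_h\widehat M^{(h)}\ge(1.5-o_p(1))M$. Hence $\widehat J\ge K$ with probability tending to one, so $\widehat J$ is not $o_p(\log N)$.

**Example 5 (dependence on the factorization).** Let $L,M\ge3$, and let the columns of $U^*$ be distinct positive points on a segment. Taking the two extreme columns as topics gives $M^{*(h)}=M-1$. Taking topics slightly beyond them gives $M^{*(h)}=M$.

Choose $\frac1{2L}<\eta\le\frac12$ and $\eta_L/M<\alpha-\frac12<\eta_L/(M-1)$. Table 1 says "sparse" for the first factorization and "dense" for the second, although the data have the same law. So the table cannot describe the global minimizer for every factorization.

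## 5 Conclusion

Writing the free energy in expected counts reduces the analysis of four methods in four limits to the decomposition (2) and a bound on its information term. The formulas and thresholds of [1] follow, in the repaired form stated above. For a growing vocabulary, the normalized VB free energy is $S+O_p(LM)$, so an analysis of sparsity there has to resolve terms of order $LM$.

## A Proof of Lemma 1

Given $q(z)$, let $x_{lmh}$ be the expected number of tokens of word $l$ in document $m$ that have topic $h$. The expected complete log-likelihood is $\sum a_{mh}\log\Theta_{mh}+\sum b_{lh}\log B_{lh}$. For fixed $x$, the entropy of $q(z)$ is largest when the tokens are independent with topic probabilities $x_{lmh}/n_{lm}$. Optimizing the parameters, by the Gibbs variational principle for an integrated factor, leaves

$$F(x)=\sum_{l,m,h} x_{lmh}\log\frac{x_{lmh}}{n_{lm}}+\sum_m\phi_\alpha(a_{m\cdot})+\sum_h\phi_\eta(b_{\cdot h}).$$

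Here, for $v\in[0,\infty)^K$ with sum $s$, $e^{-\phi_\gamma(v)}$ is the integral or the maximum of $\prod_kp_k^{v_k+\gamma-1}$ over the simplex. In both cases,

$$\phi_\gamma(v)=g_K(s)-\sum_kg_1(v_k).$$

For the integral, $g_K(s)=\log\Gamma(s+K\gamma)+s$. For the maximum, $g_K(s)=(s+K(\gamma-1))\log(s+K(\gamma-1))$.

Stirling's formula and $0\le s\log(1+r/s)\le r$ give, uniformly in $s\ge0$ and $K\ge1$,

$$g_K(s)=s\log s+\gamma_K\log(s+K)+O(K).$$

Therefore

$$\phi_\gamma(v)=-\sum_kv_k\log\frac{v_k}{s}+\gamma_K\log(s+K)-\gamma_1\sum_k\log(1+v_k)+O(K). \tag{7}$$

Substitute this into $F(x)$. The entropy terms add up to

$$\sum x_{lmh}\log\frac{x_{lmh}}{n_{lm}}-\sum a_{mh}\log\frac{a_{mh}}{N_m}-\sum b_{lh}\log\frac{b_{lh}}{c_h}=S_0+I(x).$$

The remaining terms give (2), since $\log(N_m+H)=\log N+O(1)$ and $H(L+M)\le2LM$. $\square$

## B Proof of Lemma 2

By $\log r\le r-1$,

$$0\le D(U^*)\le\sum_{U^*_{lm}>0}N_m\frac{(V_{lm}-U^*_{lm})^2}{U^*_{lm}}.$$

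The right side has mean at most $M(L-1)$, so $D(U^*)=O_p(LM)$.

For every allocation, $P(x)=O(M\log N)$ when $L$ is fixed. When $L\asymp N$, the bound $\log(1+s)\le s$ gives $P(x)=O(\sum_mN_m)=O(LM)$.

Let $x^0$ give each word its own topic if $H=L$, and each document its own topic otherwise. Then $I(x^0)=0$, so Lemma 1 yields

$$\widehat I+P(\widehat x)\le P(x^0)+O(LM). \tag{8}$$

This proves the bounds on $\widehat I$.

The log-sum inequality over $h$ gives $D(\bar U)\le\widehat I$. Pinsker's inequality, applied to $D(\bar U)$ and $D(U^*)$, then gives (3) for $\bar U$.

Finally, $\widehat\theta_m$ is a mixture of $\bar\theta_m$ and the uniform vector, with weight at most $H\alpha/N_m$ on the latter. The same holds for $\widehat\beta_h$ when $\widehat c_h>0$, with weight at most $L\eta/\widehat c_h$. Hence

$$\sum_mN_m\|\widehat u_m-\bar u_m\|_1\le\sum_mN_m\|\widehat\theta_m-\bar\theta_m\|_1+\sum_h\widehat c_h\|\widehat\beta_h-\bar\beta_h\|_1=O(LM). \tag{9}$$

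Each distance is at most 2, so (3) follows for $\widehat U$. $\square$

## C Proof of Lemma 3

Put $U=B\Theta^\top$, and assume $D=D(U)<\infty$. Let $y_{lmh}=N_mB_{lh}\Theta_{mh}$ and $x_{lmh}=y_{lmh}V_{lm}/U_{lm}$, with $x_{lmh}=0$ if $n_{lm}=0$. Then $x$ is an allocation and $\sum x\log(x/y)=D$. Its margins satisfy

$$D-I(x)=\sum a_{mh}\log\frac{a_{mh}}{N_m\Theta_{mh}}+\sum b_{lh}\log\frac{b_{lh}}{c_hB_{lh}}\ge0.$$

Let $s,s'$ run over corresponding margins of $x$ and $y$ in any one of the three families. The Hellinger and log-sum inequalities give

$$\sum(\sqrt s-\sqrt{s'})^2\le\sum s\log(s/s')\le D.$$

The function $r\mapsto\log(1+r^2)$ is 1-Lipschitz, and there are $O(M)$ margins. By Cauchy–Schwarz,

$$|P(x)-P(B,\Theta)|=O(\sqrt{MD})\le D+O(M).$$

Now apply Lemma 1 to $F(\widehat x)\le F(x)$. $\square$

## D Proof of Theorem 1

Lemmas 1 and 2 give

$$F=S+M\alpha_H\log N+H\eta_L\log L+P(\widehat x)+\widehat I+O_p(LM),\qquad \widehat J=O_p\Big(\frac{\widehat I+LM}{N}\Big).$$

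In limits (iii) and (iv), both $P(\widehat x)$ and $\widehat I$ are $O(LM)$, and the claims follow.

In limits (i) and (ii), $M\alpha_H\log N+P(\widehat x)$ is the leading term of (4) and (6), up to $O(1)$ and $O(\log N)$ respectively. So it remains to prove $\widehat I=O_p(1)$ in limit (i) and $\widehat I=o_p(M\log N)$ in limit (ii).

### In limit (i)

We have $\widehat I=O(\log N)$, and $D(U^*)/N\to0$ almost surely. By (3), $\bar U$ and $\widehat U$ tend to $U^*$ almost surely, so $\widehat J=0$ eventually.

**Two-scale solutions.** In the case presupposed in [1], compactness suffices. Suppose that no margin $\widehat a_{mh},\widehat b_{lh}$ lies in $(1/\delta,\delta N)$. Then each entry of $\bar\Theta$, and each entry of a topic $\bar\beta_h$ with $\widehat c_h\ge\delta N$, is either $O(1/N)$ or at least a constant $\delta'>0$.

The pairs $(B,\Theta)$ in which the former entries vanish and the latter are at least $\delta'$ form a compact set within $O(1/N)$ of $(\bar B,\bar\Theta)$. There are finitely many such sets and $\bar U\to U^*$, so eventually this set contains an exact pair. That pair has penalty $P(\widehat x)+O(1)$, and Lemma 3 gives $\widehat I=O_p(1)$.

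**General solutions.** To remove the presupposition we use two classical facts [12, §2.2 and Proposition 8.1.13]. First, a set defined by polynomial inequalities and real quantifiers is semialgebraic. Second, each point in the closure of a semialgebraic set is the value at $0$ of a curve that is analytic near $0$ and lies in the set for small positive arguments. We apply them as in the usual proofs of Łojasiewicz-type inequalities.

**Lemma 4** *Let $f$ be a polynomial that is nonnegative on a compact polytope $W\subset[0,\infty)^d$, and let $0<\epsilon<1$. There is $\delta>0$ such that each $w\in W$ with $f(w)\le\delta$ admits $w'\in W$ with*

$$f(w')\le\epsilon f(w),\qquad \delta w_i\le w_i'\le w_i/\delta\quad\text{for all }i.$$

*Proof.* Otherwise, the semialgebraic set of counterexamples $(w,\delta)$ accumulates at a point with $\delta=0$. Take an analytic curve $(w(s),\delta(s))$ of counterexamples tending to that point. Then $f(w(0))=0$.

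If an analytic function $g$ vanishes to finite order $k\ge0$ at zero, then $g(\epsilon s/2)/g(s)\to(\epsilon/2)^k$. Apply this to each $w_i(s)$, and to $f(w(s))$, for which $k\ge1$. Functions that vanish identically impose no condition. It follows that $w'=w(\epsilon s/2)$ works for small $s$, a contradiction. $\square$

Apply the lemma to $w=(B,\Theta)$ and

$$f(w)=\sum_{U^*_{lm}>0}(U_{lm}-U^*_{lm})^2+\sum_{U^*_{lm}=0}U_{lm}.$$

We have $D(U)=\sum N_m\{V_{lm}\log(V_{lm}/U_{lm})-V_{lm}+U_{lm}\}$. For $U$ and $V$ near $U^*$, the expression in braces is comparable to $(U_{lm}-V_{lm})^2$ where $U^*_{lm}>0$. Elsewhere $V_{lm}=0$, so it equals $U_{lm}$. With $E=N\sum(V_{lm}-U^*_{lm})^2=O_p(1)$, there is thus a constant $C\ge1$ such that, in this neighborhood,

$$D(U)\le C(Nf+E),\qquad Nf\le C(D(U)+E).$$

Take $\epsilon=1/(4C^2)$. For large $N$, Lemma 4 applies to $\bar w=(\bar B,\bar\Theta)$ and gives $w'$, with product $U'$. Corresponding margins differ by bounded factors, so $P(w')=P(\widehat x)+O(1)$. Lemma 3 and $D(\bar U)\le\widehat I$ now give

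$$\widehat I\le2D(U')+O(1)\le2C\epsilon Nf(\bar w)+O_p(1)\le\tfrac12\widehat I+O_p(1).$$

Hence $\widehat I=O_p(1)$, and (3) gives the rate $N^{-1/2}$.

### In limit (ii)

We again move the solution to an exact pair by compactness. Let $\Delta$ be the simplex of topic proportions. All distances are $\ell_1$ distances.

**Lemma 5** *Let $C_1,\dots,C_M$ be chosen, depending on the data, from a fixed finite family of nonempty closed subsets of $\Delta$. Suppose that $\max_m\operatorname{dist}(\bar\theta_m,C_m)\to0$. For each $\epsilon>0$, with probability tending to one, some exact pair has $\theta_m\in C_m$ for all but $\epsilon M$ documents.*

*Proof.* For each topic matrix $B$, choose $r=r(B)>0$ so small that

- $\mu\{u:0<\operatorname{dist}(u,BC)\le2r\text{ for some }C\text{ in the family}\}<\epsilon/2$;
- $\mu\{u:\operatorname{dist}(u,B\Delta)>2r\}>0$, unless $\mu(B\Delta)=1$.

Finitely many of the balls $\{B':\max_h\|\beta'_h-\beta_h\|_1<r(B)\}$ cover all topic matrices. Let $B$ be the center of one that contains $\bar B$. By Lemma 2 and the triangle inequality, $\operatorname{dist}(u_m^*,BC_m)\le2r$ for all but $O_p(\log N)$ documents.

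Apply the law of large numbers at each of the finitely many centers. With probability tending to one, the second property forces $\mu(B\Delta)=1$, so every $u_m^*$ lies in $B\Delta$. The first property forces $u_m^*\in BC_m$ for all but $\epsilon M$ documents. Choose each $\theta_m$ accordingly. $\square$

Fix $\epsilon>0$ and choose the sets as follows.

- If $\alpha_1\le0$, let $C_m$ consist of the $\theta$ with $\theta_h=0$ whenever $\bar\Theta_{mh}<1/\log N$.
- If $\alpha_1>0$, take $\delta$ from the two-scale property and a constant $\delta'>0$ with $\delta'\max_mN_m\le\delta N$. Let $C_m$ consist of the $\theta$ with $\theta_h\ge\delta'$ whenever $\bar\Theta_{mh}\ge\delta'$.

In both cases, with probability at least $1-\epsilon-o(1)$, the exact pair from Lemma 5 satisfies

$$\alpha_1\log\frac{1+\widehat a_{mh}}{1+N_m\Theta_{mh}}\le O(\log\log N)\quad\text{for every }h$$

in all but $2\epsilon M$ documents. In the other documents the left side is $O(\log N)$. The terms of $P$ involving $b$ and $c$ total $O(\log N)$. Lemma 3 therefore gives

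$$\widehat I\le O(\epsilon M\log N)+o_p(M\log N),$$

where the first implied constant does not depend on $\epsilon$. Hence $\widehat I=o_p(M\log N)$.

For $\alpha_1<0$ this also proves (6) with an integer count, namely the number $k$ of entries $\bar\Theta_{mh}\ge1/\log N$. Indeed, the matrix $\Theta$ above has at most $k+\epsilon HM$ nonzero entries, so Lemma 3 gives $\sum_h\widehat M^{(h)}\le k+o_p(M)$. The bound $\sum_h\widehat M^{(h)}\ge k-o(M)$ is immediate.

Finally, suppose that $\alpha_1>0$ and (5) holds. The binomial distribution satisfies $\mathbb E[(1+N_m)/(1+n_{lm})\mid U^*]\le1/U^*_{lm}$. Since $H=L$ for large $M$, (8) and Jensen's inequality give

$$\sum_{m,h}\log\frac{1+N_m}{1+\widehat a_{mh}}\le\sum_{l,m}\log\frac{1+N_m}{1+n_{lm}}+O(M)=O_p(M). \tag{10}$$

The terms on the left are nonnegative. Each $\widehat a_{mh}<\delta N$ contributes at least $\log(1/\delta)-o(1)$, and there are only $L^2$ margins $\widehat b_{lh}$. So the solution is two-scale. $\square$

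## E Proof of Theorem 2

In limit (i), splitting topic $h$ with overlap $j$ changes the coefficient in (4) by

$$\eta_L-\eta_1j-\alpha_1M^{*(h)}.$$

The minimum over $0\le j\le L^{*(h)}$ is $\eta_L-\max(\eta_1,0)L^{*(h)}-\alpha_1M^{*(h)}$. In limit (ii), the coefficient in (6) changes by $-\alpha_1M^{*(h)}$. In both limits, all changes are positive if $\alpha_1<t$, and some change is negative if $\alpha_1>t$. Substituting $\alpha_1=\alpha-\frac12$ or $\alpha_1=\alpha-1$, with the convention for $\alpha<1$, gives the thresholds.

It remains to read off Table 1 in limit (i). If $\eta_1\le0$, then $t=\eta_L/M_-$ for $\eta_L\le0$, and $t=\eta_L/M_+$ for $\eta_L>0$. If $\eta_1\ge0$, then

$$\frac{\eta_L-L\eta_1}{M_+}\le t\le\frac{\eta_L}{M_-}.$$

Here $\eta_L-L\eta_1$ equals $(L-1)/2$ if $B$ is integrated out, and $0$ if it is point-estimated. $\square$

## F Proof of Corollary 1

In limit (i), positivity gives $Mt=\eta_L-L\eta_1$. Since $a_{mh},b_{lh}\le c_h$ and $\alpha_1,\eta_1\ge0$,

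$$P(\widehat x)\ge M(t-\alpha_1)\widehat H\log N-O(1).$$

Duplicating true topics gives, for each $H^*\le K\le H$, an exact pair with penalty $M(t-\alpha_1)K\log N+O(1)$. By Lemma 3,

$$(t-\alpha_1)(\widehat H-K)\le o_p(1).$$

Since $\bar U$ tends to a matrix of rank $H^*$, at least $H^*$ of the $\widehat c_h$ are of order $N$. Thus $H^*-o_p(1)\le\widehat H\le H+o(1)$. Take $K=H^*$ if $\alpha_1<t$, and $K=H$ if $\alpha_1>t$.

In limit (ii) with $\alpha_1<0$, apply Lemma 3 to the true pair, padded with unused topics. This gives $\sum_h\widehat M^{(h)}\le MH^*+o_p(M)$. For $\alpha_1>0$, divide (10) by $M\log N$. $\square$
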